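# Online Learning in Betting Markets with Many Outcomes: Global Profit and the Cost of Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A bookmaker who charges a margin learns only about the outcomes that bettors choose to back. Fair odds reveal a Kelly bettor's entire belief, but give up the margin. We determine what this conflict costs in a market with $n$ outcomes and $T$ bettors whose wealth is observed. Up to factors polynomial in $n$ and $\log T$, the minimax regret against the globally optimal prices is
$$\min\{2^{\Theta(n)}\sqrt T,\ T^{2/3}\}.$$
The upper bound holds for arbitrary sequences of beliefs, with no cap on the odds. The lower bound holds even for i.i.d. beliefs. Thus the regret exponent is $1/2$ for every fixed number of outcomes. Until the number of bettors is exponential in $n$, however, occasionally running a prediction market is essentially optimal. We also show that computing optimal prices is NP-hard, and we find the trade-off between regret and the accuracy of the crowd forecast.

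## 1 Introduction

Prices in a betting market determine both what the bookmaker earns and what the bookmaker learns. Zhu, Soen, Cheung and Xie (2024) formalised this tension for binary markets with Kelly bettors. For i.i.d. beliefs, they obtained regret $O(\sqrt T)$ against a *local* maximiser of profit, and $O(\sqrt{T\log T})$ against the best *fair* prices. They left open non-binary markets, non-i.i.d. beliefs, and the quantitative trade-off between profit and prediction.

With three or more outcomes, profit no longer splits into one-dimensional problems, because cutting one price can make a bettor back other outcomes too. This raises three questions. Can globally optimal prices be learned at rate $\sqrt T$? When is it worth posting fair odds just to obtain information? How much profit does an accurate forecast cost?

**Related work.** The bettor's problem was solved by Kelly (1956); Long (2026) gives a recent account. Lorig et al. (2021) optimise a book under a known demand model. Bhatt et al. (2025) and Tal and Sabag (2025) minimise worst-case payout with a fixed overround and adversarial bets. In their model there is no price response to learn.

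Our feedback is censored. Square-root regret is known for scalar censoring in auctions and inventory control (Cesa-Bianchi et al., 2017; Lugosi et al., 2017), and for bid–ask quotes (Vischi et al., 2026). Such methods suit the binary market, whose profit is separable. Agarwal et al. (2024) treat several censored coordinates that are independent and stationary. Our closest algorithmic precedent is Feng et al. (2018), who weight observations by the probability of an event rather than of an action. Their learner is told, after every round, how likely each action was to produce each event. A bookmaker is not told this.

We also use several established ideas: optimistically biased estimates (Auer et al., 2002), randomly timed revealing actions (Cesa-Bianchi et al., 2005), and lower bounds that hide a signal in a high-order interaction (Chen et al., 2021). Simchi-Levi and Wang (2023) proved a trade-off between regret and estimation for bandits, of the same form as ours in Section 6.

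**Our contributions.** Let $\mathcal R(n,T)$ be the minimax regret, defined in Section 2.2. Theorems 4.3 and 5.1 give absolute constants $C_0,C_1>0$ such that, for all $n,T\ge2$,
$$C_0\,n^{-16}\min\{2^{n/2}\sqrt T,\,T^{2/3}\}\ \le\ \mathcal R(n,T)\ \le\ C_1\,n^2\log^2T\,\min\{5^n\sqrt T,\,T^{2/3}\}.$$

*Table 1. Regret for profit maximisation against Kelly bettors.*

| Outcomes | Beliefs | Benchmark | Regret | Reference |
|---|---|---|---|---|
| 2 | i.i.d., smooth density | a local maximiser | $O(\sqrt T)$ | Zhu et al. |
| 2 | i.i.d. | best fair prices | $O(\sqrt{T\log T})$ | Zhu et al. |
| $n$ | arbitrary | best prices | $\tilde O(n^2\min\{5^n\sqrt T,T^{2/3}\})$ | Theorem 4.3 |
| $n$ | i.i.d. | best prices | $\Omega(n^{-16}\min\{2^{n/2}\sqrt T,T^{2/3}\})$ | Theorem 5.1 |

The $\sqrt T$ bound rests on an inclusion–exclusion expansion of profit, each term of which is observable whenever it is non-zero. Rarely observed terms are covered by a bonus computed from a smaller set of outcomes. The lower bound uses a population whose optimal prices encode the maximum cuts of a graph. That population also gives NP-hardness (Theorem 3.3). Finally, for fixed $n$, a regret budget $r$ above the learning cost buys mean squared forecast error $\Theta(1/r)$ (Theorem 6.1).

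## 2 Betting Markets with Many Outcomes

Exactly one outcome in $[n]=\{1,\dots,n\}$ occurs. A *belief* is a probability vector with positive entries, and the bookmaker's belief is $g$. We write $x(S)=\sum_{i\in S}x_i$, $S+j=S\cup\{j\}$ and $S-j=S\setminus\{j\}$. Vector inequalities are coordinatewise.

A *book* is a vector of prices for unit return that admits no arbitrage:
$$a\in\mathcal A=\{a\in(0,1]^n: a([n])\ge1\}.$$
It is *fair* if $a([n])=1$. All proofs are in the appendix.

### 2.1 Kelly bettors and what their bets reveal

A bettor with belief $p$ and wealth $w\in(0,1]$ stakes $wv_i$ on outcome $i$, where $v\ge0$ and $v([n])\le1$. If $i$ occurs, their wealth is multiplied by $W_i=1-v([n])+v_i/a_i$. They maximise $\sum_ip_i\log W_i$.

For $R\subseteq[n]$, define
$$\frac1{c_R}=\max_{S\subseteq R,\ S\ne[n]}\frac{1-a(S)}{1-p(S)},\qquad F_R(x)=x+\sum_{i\in R}(p_i-xa_i)_+.\tag{1}$$
One can think of $c_R$ as the cash kept when only the outcomes in $R$ are offered. It lies in $(0,1]$, is non-increasing in $R$, and depends on $p$ only through $p_R=(p_i)_{i\in R}$. Put $c=c_{[n]}$. The following is Kelly's solution, in the form we need.

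**Lemma 2.1.**

1. $\{x\ge0:F_R(x)\le1\}=[0,c_R]$, and $F_R(c_R)=1$.
2. The stakes $v_i=(p_i-ca_i)_+$ are optimal. The optimal $W$ is unique and equals $W_i=\max\{c,p_i/a_i\}$. The *effective prices* $\tilde a_i=p_i/W_i\le a_i$ sum to one.
3. The *backed set* $B=\{i:p_i>ca_i\}$ is a proper subset of $[n]$, and $c=(1-p(B))/(1-a(B))$.

We assume bettors use these stakes. Knowing $W$ is equivalent to knowing $(B,p_B)$, since $c=\min_iW_i$, $B=\{i:W_i>c\}$, and $p_i=a_iW_i$ on $B$. At a fair book $\tilde a=a$, so all of $p$ is revealed.

### 2.2 The bookmaker: profit and regret

The bookmaker's expected profit per unit of wealth is $u(a,p)=\sum_iv_i(1-g_i/a_i)=1-\ell(a,p)$, where
$$\ell(a,p)=\sum_ig_iW_i=\sum_{i\in B}\frac{g_ip_i}{a_i}+\frac{(1-g(B))(1-p(B))}{1-a(B)}.\tag{2}$$
For $n=2$ this is the profit of Zhu et al. We always have $u\le1$, and $u\ge0$ when $a\ge g$. Both $g$ and the closed book $\mathbf 1=(1,\dots,1)$ earn zero. Profit is continuous in $a$ and tends to $-\infty$ as any price tends to zero. Hence an optimal book exists for any finite collection of bettors.

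A sequence $(p_t,w_t)_{t\le T}$ is fixed in advance. In round $t$ the bookmaker posts $a_t$, then observes $w_t$ and the stakes. Define
$$\mathrm{Regret}(T)=\max_{a\in\mathcal A}\sum_tw_tu(a,p_t)-\mathbb E\sum_tw_tu(a_t,p_t).$$
Let $\mathcal R(n,T)$ be the supremum over $g$ of the minimax value of this quantity.

For unit-wealth bettors drawn i.i.d. from a population $\mathcal D$, put $U(a)=\mathbb E_{\mathcal D}\,u(a,p)$. The *stochastic regret* is $T\sup_aU(a)-\mathbb E\sum_tU(a_t)$. It is at most the expectation of $\mathrm{Regret}(T)$ over the sequence.

**Observed wealth.** This assumption is implicit in the unfair-odds analysis of Zhu et al. That analysis uses beliefs of full support, independent of wealth, and stakes that never exceed the mean wealth. Together these conditions force wealth to equal its mean. Their fair-odds result does allow hidden wealth, which we do not treat.

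## 3 Equilibria with Many Outcomes

An optimal book and the bettors' responses form a Stackelberg equilibrium. We first show how complicated these equilibria can be. Whenever we specify a belief on some outcomes only, its remaining coordinates are proportional to $g$.

Measure prices by the odds ratio
$$z_i(a)=\frac{a_i/(1-a_i)}{g_i/(1-g_i)}\in(0,\infty].$$
For $\rho\ge1$, an *$(i,\rho)$-fan* is a bettor with $p_i/(1-p_i)=\rho g_i/(1-g_i)$. The case $\rho=1$ is the belief $g$. Put $\phi_\rho(z)=(z-1)_+(\rho-z)_+/z$, with $\phi_\rho(\infty)=0$.

**Lemma 3.1.**

1. If $a\ge g$, no outcome that minimises $p_i/g_i$ is backed.
2. An $(i,\rho)$-fan satisfies $u(a,p)\le g_i(1-p_i)\phi_\rho(z_i(a))$ for every book, with equality if $a\ge g$. If $a\ge g$ and $z_i(a)\ge\rho$, the fan stakes nothing.

Two kinds of fans can therefore make two prices for one outcome equally profitable. A bettor who favours two outcomes then rewards the bookmaker for pricing them differently. This lets a population encode a graph.

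Let $\Gamma$ be a simple graph on $[N]$, where $N\ge2$ and $n\in\{N+2,N+3\}$. Put
$$s=\frac1{100n},\qquad\lambda=\frac{s^{12}}8.$$
Set $g_i=s$ for $i\le N+1$, and divide the remaining probability equally among the other outcomes. For $L\subseteq[N]$, the *corner* $a^L$ is the book with $z_i=3$ on $[N]\setminus L$ and $z_i=2$ elsewhere.

**Proposition 3.2.** One can compute in polynomial time a finitely supported measure $\nu$ on beliefs, with rational data and total mass $1-\lambda$, that is invariant under the automorphisms of $\Gamma$ and has the following property. Let $V(a)=\int u(a,p)\,d\nu(p)$ and $V^\star=\max_LV(a^L)$. Call $a$ *good* if $V(a)>V^\star-2\lambda$. For every good book $a$, there is a maximum cut $L$ of $\Gamma$ with
$$|z_i(a)-z_i(a^L)|\le s^3\quad(i\le n),\qquad|a_i-a^L_i|\le s^4\quad(i\le N+1).$$

We call $L=\{i\le N:z_i(a)<5/2\}$ the *type* of the good book. Note that good books satisfy $a\ge g$.

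**Theorem 3.3.** Given $g$ and a finitely supported population, it is NP-hard to find a book whose expected profit is within $(100n)^{-12}/5$ of the optimum. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm has stochastic regret $\mathrm{poly}(n)\,T^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

The algorithms below accordingly enumerate a grid of books. They take polynomial time for each fixed $n$.

## 4 Online Learning of the Optimal Book

**Setting.** Since $c\le1$, the loss splits into a bounded part and $n$ one-dimensional tails:
$$\ell=f+\sum_i\psi_i,\qquad f(a)=\sum_ig_i\min\{W_i,8\},\qquad\psi_i(a)=g_i(p_i/a_i-8)_+.\tag{3}$$
Fix a finite set $\mathcal P\subset\mathcal A$, a distribution $\mu$ on it, and an unknown belief $p$. We draw $b\sim\mu$ and wish to estimate $f$ on all of $\mathcal P$ from the bet placed at $b$.

**Interactions between outcomes.** Let $W^R_i=\max\{c_R,p_i/a_i\}$ for $i\in R$, and $W^R_i=c_R$ otherwise. Define $f_R$ by using $W^R$ in place of $W$ in (3). Möbius inversion gives
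$$f=\sum_{S\subseteq[n]}d_S,\qquad d_S=\sum_{R\subseteq S}(-1)^{|S\setminus R|}f_R,\qquad|d_S|\le M_S:=8\cdot2^{|S|}.$$
Consider the books at which the bettor would back all of $S$ if only $S$ were offered:
$$E_S=E_S(p_S)=\{a\in\mathcal P:\ p_i>c_S(a,p)\,a_i\text{ for all }i\in S\}.$$
Both the function $d_S$ and the set $E_S$ are determined by $p_S$. Also $E_\emptyset=\mathcal P$ and $E_{[n]}=\emptyset$.

**Lemma 4.1.**

1. If $a\notin E_S$, then $d_S(a)=0$.
2. If $a\in E_S$, then all of $S$ is backed at $a$.
3. If $a\in E_S$ and $S\ne\emptyset$, then $a\in E_{S-j}$ for some $j\in S$.
4. If $j\notin S$ and $S+j\ne[n]$, the sets $E_{S+j}(p_S,y)$ increase with the value $y\in(0,1-p(S))$ of coordinate $j$.

**An optimistic estimator.** Parts 1 and 2 suggest estimating $d_S$ by $d_S\mathbb 1[b\in E_S]/\pi_S$, where $\pi_S=\mu(E_S)$. The difficulty is that $d_S$ has either sign. When $\pi_S$ is tiny, this estimate can be too negative for exponential weights. Dropping the term could instead hide the advantage of the best book. We need to compensate for a dropped term without observing $p_S$, and parts 3 and 4 make this possible.

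Fix $\tau\in(0,1]$. Call $S$ *heavy* if $\pi_S\ge\tau$ and *light* otherwise. For $j\notin S$, define
$$G_{S,j}=\bigcup\big\{E_{S+j}(p_S,y):\ 0<y<1-p(S),\ \mu(E_{S+j}(p_S,y))<\tau\big\},$$
with $G_{S,j}=\emptyset$ if $S+j=[n]$. This set contains every book that could have a light interaction on $S+j$, and it is computed without $p_j$. Put $M_{S,j}=\sum_{S'\supseteq S+j}M_{S'}$ and
$$\hat f(a)=\sum_{S\text{ heavy}}\frac{\mathbb 1[b\in E_S]}{\pi_S}\Big(d_S(a)-\sum_{j\notin S}M_{S,j}\,\mathbb 1[a\in G_{S,j}]\Big).\tag{4}$$

**Lemma 4.2.** The function $\hat f$ can be computed from the feedback at $b$. With $H=n5^{n+1}$, it satisfies $|\hat f|\le H/\tau$ and $\mathbb E\hat f\le f$ everywhere on $\mathcal P$, and
$$\langle\mu,f-\mathbb E\hat f\rangle\le H\tau,\qquad\mathbb E\langle\mu,\hat f^2\rangle\le H^2.$$

None of these bounds depends on the number of books.

**Probing.** Alternatively, the bookmaker can post the fair book $g$ with probability $\gamma$, earning nothing and learning $p$. If $J$ indicates such a *probe*, an unbiased estimator is
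$$\hat f=fJ/\gamma.\tag{5}$$

**Exponential weights with price floors.** For the tails we use
$$\hat\psi_i(a)=\psi_i(a)\,\frac{\mathbb 1[b_i<p_i]}{\mu\{a':a'_i<p_i\}},\qquad 0/0=0.\tag{6}$$
This is observable, because $b_i<p_i$ implies that $i$ is backed. Long odds make the tails large, so the algorithm raises a floor under a price once that tail has proved too costly. Let $m(x)=\min\{x^2,|x|\}$.

> **Algorithm 1.**
>
> **Require:** $\eta\le1/(2n)$ with $1/\eta$ an integer; probing rate $\gamma$; estimator (4) or (5).
>
> Set $\mathcal P=\mathcal A\cap(\eta\mathbb Z)^n$ and $\Lambda=64\eta^2T+\log(nT)$. Set floors $\kappa_i=\eta$ and counters $Z_i=0$.
>
> **For** $t=1,\dots,T$:
>
> 1. Let $\mu_t(a)\propto\mathbb 1[a\ge\kappa]\exp(-\eta\sum_{t'<t}\hat\ell_{t'}(a))$ on $\mathcal P$, and draw $b_t\sim\mu_t$.
> 2. With probability $\gamma$ post $g$; otherwise post $b_t$. In either case the feedback at $b_t$ can be deduced.
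> 3. Form $\hat\ell_t=w_t(\hat f_t+\sum_i\hat\psi_{t,i})$.
> 4. For each $i$, add $X_{t,i}=\langle\mu_t,m(\eta w_t\hat\psi_{t,i})\rangle$ to $Z_i$. If $Z_i>\Lambda$, double $\kappa_i$ and reset $Z_i=0$.

**Regret.** The benchmark below ranges over all of $\mathcal A$, and the constant does not depend on $g$.

**Theorem 4.3.** There is an absolute constant $C_1$ such that, for every $g$ and every sequence of bettors:

1. If $T>25^n$, Algorithm 1 with estimator (4), $\eta=1/\lceil5^n\sqrt T\rceil$, $\tau=\eta H$ and any $\gamma\in[0,1]$ has
$$\mathrm{Regret}(T)\le\gamma T+C_1n^25^n\sqrt T\log^2T.$$
2. If $T>n^6$, Algorithm 1 with estimator (5), $\eta=1/\lceil8T^{2/3}\rceil$ and $\gamma=T^{-1/3}$ has
$$\mathrm{Regret}(T)\le C_1n^2T^{2/3}\log^2T.$$

For smaller $T\ge2$, the closed book satisfies the respective bound.

Taking $\gamma=0$ in part 1 shows that $\sqrt T$ regret needs no probes.

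## 5 When Probing Is Optimal

The exponential factor in Theorem 4.3 is unavoidable.

**Theorem 5.1.** There is an absolute constant $C_0>0$ with the following property. For every $n\ge2$ there is a belief $g$ such that, for every $T$ and every algorithm, some finitely supported population of unit-wealth bettors forces stochastic regret at least
$$C_0\,n^{-16}\min\{2^{n/2}\sqrt T,\ T^{2/3}\}.$$

For $T\le8^n$, probing is therefore minimax optimal up to factors polynomial in $n$. Taking $T=8^n$ also rules out any guarantee of the form $2^{o(n)}T^{2/3-\varepsilon}$, regardless of computation.

The proof has three steps. First, Proposition 3.2 for the complete graph gives exponentially many equally profitable books, each offering a different half of the vertices cheaply. Second, we add bettors whose beliefs encode random bits, with a slightly biased parity on one such half. Whether they back one further outcome depends on the sum of the bits they reveal, and this converts the parity into profit. Third, all other good books are blind to the bias. The bookmaker must try them in turn or pay for books that are not good.

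## 6 The Cost of Prediction

Suppose unit-wealth bettors are i.i.d., and the bookmaker must finally report an estimate $\hat p$ of the mean belief $\bar p=\mathbb Ep$.

**Theorem 6.1.** Fix $n$ and $g$, and let $T\ge2$.

1. For every $\gamma\in(0,1]$, some algorithm has stochastic regret at most $\gamma T+C_1n^25^n\sqrt T\log^2T$ and $\mathbb E\|\hat p-\bar p\|_2^2\le1/(\gamma T)$ on every population.
2. There is $C_g>0$, depending only on $g$, such that any algorithm with stochastic regret at most $r\ge1$ on every population has $\mathbb E\|\hat p-\bar p\|_2^2\ge C_g/r$ on some population.

Thus, for $2C_1n^25^n\sqrt T\log^2T\le r\le T$, the best mean squared error is $\Theta(1/r)$. In particular, the $1/T$ accuracy available at fair odds requires linear regret.

## 7 Conclusion

Globally optimal odds can be learned with regret $\tilde O(\sqrt T)$ for any fixed number of outcomes and arbitrary beliefs. The leading factor is necessarily exponential in the number of outcomes. Below an exponential horizon, the right exponent is $2/3$, and posting fair odds occasionally attains it.

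Questions left open are: (i) the base of the exponential, which lies between $\sqrt2$ and $5$, and the polynomial factors; (ii) many-outcome markets with hidden wealth; and (iii) efficient constant-factor approximation of the optimal profit.

---

# Supplementary Material

## A Proof of Lemma 2.1

We have $F_R(x)=\max_{S\subseteq R}\{p(S)+x(1-a(S))\}$. For $x\ge0$, the term $S=[n]$ is at most one. Any other term is at most one exactly when $x(1-a(S))/(1-p(S))\le1$. A maximiser in (1) gives equality at $x=c_R$. This proves part 1.

The identity $F_{[n]}(c)=1$ says that the stated stakes leave cash $c$, so they produce the stated $W$. It also gives $\sum_i\min\{p_i,ca_i\}=c$, so the numbers $\tilde a_i=\min\{a_i,p_i/c\}$ sum to one. For any feasible $v'$ with multipliers $W'$,
$$\sum_ip_i\frac{W_i'}{W_i}=1-v'([n])+\sum_iv_i'\frac{\tilde a_i}{a_i}\le1.$$
Since $\log y\le y-1$, with equality only at $y=1$, the vector $W$ is uniquely optimal.

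If $B=[n]$, then $F_{[n]}(x)=1+x(1-a([n]))\le1$ for $x$ slightly above $c$, contradicting part 1. Finally, $F_{[n]}(c)=1$ reads $p(B)+c(1-a(B))=1$. ∎

## B Proofs for Section 3

### B.I Proof of Lemma 3.1

If $a\ge g$, then
$$c=\frac{1-p(B)}{1-a(B)}\ge\frac{p([n]\setminus B)}{g([n]\setminus B)}\ge\min_j\frac{p_j}{g_j}.$$
A minimiser $i$ therefore has $p_i/a_i\le p_i/g_i\le c$. This proves part 1.

For an $(i,\rho)$-fan, the coordinates $p_j$ with $j\ne i$ are proportional to $g_j$. Let $\tilde z=z_i(\tilde a)$. By Cauchy–Schwarz,
$$\ell=\sum_j\frac{g_jp_j}{\tilde a_j}\ge\frac{g_ip_i}{\tilde a_i}+\frac{(1-g_i)(1-p_i)}{1-\tilde a_i}=1-g_i(1-p_i)\frac{(\tilde z-1)(\rho-\tilde z)}{\tilde z}.$$
Since $\rho\ge1$, this gives $u\le g_i(1-p_i)\phi_\rho(\tilde z)$. If $i$ is backed, then $\tilde z=z_i(a)$. Otherwise $\tilde a_i=p_i/c\ge p_i$, so $\tilde z\ge\rho$ and $u\le0$. The claimed inequality follows in both cases.

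If $a\ge g$, part 1 gives $B\subseteq\{i\}$. If $B=\{i\}$, then $p_i/a_i>(1-p_i)/(1-a_i)$, so $1\le z_i<\rho$, and (2) gives equality. If $B=\emptyset$, then $c=1$, so $z_i\ge\rho$ and both sides vanish. ∎

### B.II Proof of Proposition 3.2

**Fans.** Put $\Phi=\frac34\phi_{7/3}+\frac14\phi_9$. Direct expansion gives
$$\Phi(z)=\begin{cases}1-(z-2)^2/z,&1\le z\le7/3,\\1-(z-3)^2/(4z),&7/3\le z\le9,\end{cases}\qquad\phi_4(z)=1-\frac{(z-2)^2}z\quad(1\le z\le4).\tag{7}$$
Both functions vanish elsewhere.

For $i\le N$, include an $(i,7/3)$-fan with $\omega=3/4$ and an $(i,9)$-fan with $\omega=1/4$, and put $\Phi_i=\Phi$. For $i>N$, include an $(i,4)$-fan with $\omega=1$, and put $\Phi_i=\phi_4$. Give each fan mass $\omega s^2/(g_i(1-p_i))$. Since $g_i(1-p_i)\ge g_i(1-g_i)/9\ge s/18$, their total mass is at most $0.18$. By Lemma 3.1 they contribute at most $s^2\sum_i\Phi_i(z_i)\le ns^2$ to $V$, and exactly $ns^2$ at each corner.

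**Edges.** Define $P\in[5s,6s]$ by
$$\frac P{1-2P}=\frac{6s(1-2s)}{(1-3s)(1-4s)}.$$
For each edge $ij$, include mass $s^{10}$ of the belief with $p_i=p_j=P$. Put the remaining mass of $\nu$ on $g$. This last part contributes at most zero, and exactly zero at corners. The construction is rational, takes polynomial time, and respects automorphisms.

If $a\ge g$ and $a_i,a_j\in[1.9s,3.1s]$, the edge bettor backs exactly $\{i,j\}$. By (2), the profit is $e(a_i,a_j)$, where
$$e(x,y)=1-\frac{sP}x-\frac{sP}y-\frac{(1-2s)(1-2P)}{1-x-y}.$$
On this square, each partial derivative is a difference of two numbers in $(0,2)$, so it has absolute value at most 2.

The two corner prices of a vertex are $\underline a=2s/(1+s)$ and $\bar a=3s/(1+2s)$. The definition of $P$ is equivalent to
$$\frac{sP}{\underline a\,\bar a}=\frac{(1-2s)(1-2P)}{(1-2\underline a)(1-2\bar a)},$$
which says that $e(\underline a,\underline a)=e(\bar a,\bar a)$. Since $1/(1-x)$ has second derivative at least 2 on $[0,1)$,
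$$\begin{aligned}e(\underline a,\bar a)-e(\underline a,\underline a)&=(1-2s)(1-2P)\Big[\frac{1/2}{1-2\underline a}+\frac{1/2}{1-2\bar a}-\frac1{1-\underline a-\bar a}\Big]\\&\ge(1-14s)(\bar a-\underline a)^2\ge s^2/2.\end{aligned}$$
Thus $V(a^L)$ is an affine function of the size of the cut $L$, with slope at least $s^{12}/2$.

**Good books.** Edge bettors yield non-negative profit at corners, so $V^\star\ge ns^2$. They yield at most one at any book. Hence a good book satisfies
$$\sum_i(1-\Phi_i(z_i))\le\frac{n^2s^{10}/2+2\lambda}{s^2}\le10^{-4}s^6.$$
By (7), there is a corner $a^L$ with $|z_i(a)-z_i(a^L)|\le s^3$ for all $i$. In particular $a\ge g$. For $i\le N+1$ and $z_i\ge1$ we have $0\le da_i/dz_i\le s$, so $|a_i-a^L_i|\le s^4$.

Each edge bettor's profit at $a$ is therefore within $4s^4$ of its value at $a^L$. Consequently,
$$V(a^L)\ge V(a)-2n^2s^{14}>V^\star-\frac{s^{12}}4-\frac{s^{12}}{5000}>V^\star-\frac{s^{12}}2.$$
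So $L$ is a maximum cut. ∎

### B.III Proof of Theorem 3.3

Use the population $\nu/(1-\lambda)$. A book within $s^{12}/5$ of its optimum is good, so its type is a maximum cut. Finding a maximum cut of a simple graph is NP-hard (Garey et al., 1976).

Given an online algorithm as in the statement, simulate it on this population. For some $T$ polynomial in $n$, its regret per round is at most $s^{12}/20$. By Markov's inequality, the book of a uniformly random round is then good with probability at least $3/4$. ∎

## C Proofs for the Estimator

### C.I Proof of Lemma 4.1

1. Choose $j\in S$ with $p_j\le c_Sa_j$. For $R\subseteq S-j$ we have $c_R\ge c_S$, so $F_{R+j}(c_R)=F_R(c_R)=1$. Lemma 2.1 and monotonicity in $R$ give $c_{R+j}=c_R$, and then $W^{R+j}=W^R$. The terms of $d_S(a)$ cancel in pairs.

2. This follows from $c\le c_S$.

3. Let $j$ minimise $p_i/a_i$ over $S$, and put $x=p_j/a_j$. Since $x>c_S$, we have $F_{S-j}(x)=F_S(x)>1$. Hence $c_{S-j}<x\le p_i/a_i$ for all $i\in S-j$.

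4. Raising $y$ cannot decrease $F_{S+j}$, so it cannot increase $c_{S+j}$. Every inequality defining $E_{S+j}$ is preserved. ∎

### C.II Proof of Lemma 4.2

**Observability.** By Lemma 4.1(2), only subsets $S$ of the set backed at $b$ contribute to (4). For these the bookmaker knows $p_S$, and hence $E_S$, $\pi_S$, $d_S$ and every $G_{S,j}$.

**Range.** We have $M_{S,j}=8\cdot2^{|S|+1}3^{n-|S|-1}$. Therefore
$$\sum_SM_S+\sum_S\sum_{j\notin S}M_{S,j}=8\cdot3^n+16n5^{n-1}\le H.\tag{8}$$
This gives $|\hat f|\le H/\tau$.

**Optimism.** Taking the expectation over $b$,
$$f(a)-\mathbb E\hat f(a)=\sum_{S\text{ light}}d_S(a)+\sum_{R\text{ heavy}}\sum_{j\notin R}M_{R,j}\mathbb 1[a\in G_{R,j}].\tag{9}$$
Suppose $S$ is light and $d_S(a)\ne0$. Then $a\in E_S$, so $S\ne[n]$. By Lemma 4.1(3), we can delete elements one at a time from $S$ down to $\emptyset$ so that $a\in E_{S'}$ for every set $S'$ visited.

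The empty set is heavy. Some step therefore passes from a light set $R+j\subseteq S$ to a heavy set $R$. Taking $y=p_j$ in the definition of $G_{R,j}$ shows that $a\in G_{R,j}$. Charge $|d_S(a)|\le M_S$ to this pair $(R,j)$. A pair is charged only by supersets of $R+j$, so its total charge is at most $M_{R,j}$. Thus (9) is non-negative.

**Average bias.** By Lemma 4.1(4), $G_{R,j}$ is the union of a chain of subsets of the finite set $\mathcal P$, each of measure below $\tau$. Hence $\mu(G_{R,j})<\tau$. A light $d_S$ is also supported on a set of measure below $\tau$. Averaging (9) and using (8) gives the bound $H\tau$.

**Second moment.** Expand (4) into individual terms. Each has the form $h(a)\mathbb 1[b\in E_S]/\pi_S$, where $|h|$ is bounded by the corresponding $M_S$ or $M_{S,j}$. The support of $h$ has measure at most $\pi_S$: it lies in $E_S$ or in $G_{S,j}$, and $S$ is heavy. The norm of the term in $L^2(\mu\otimes\mu)$ is therefore at most $\sup|h|$. Minkowski's inequality and (8) finish the proof. ∎

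## D Proof of Theorem 4.3

Let $\ell_{1:T}(a)=\sum_tw_t\ell(a,p_t)$, with minimiser $a^\star$. Then $\ell_{1:T}(a^\star)\le\ell_{1:T}(\mathbf 1)\le T$. Write $\mathbb E_t$ for expectation given the history before round $t$.

### D.I Step 1: The optimal book has small tails

Suppose $a'=(1-\delta)a+h$ is a book, where $0\le\delta<1$, $h\ge0$ and $h([n])\le\delta$. Then $1-a'(S)\ge(1-\delta)(1-a(S))$ for all $S$. By (1) and Lemma 2.1,
$$c(a',p)\le\frac{c(a,p)}{1-\delta},\qquad W(a',p)\le\frac{W(a,p)}{1-\delta}.\tag{10}$$

**Lemma D.1.** Some $a^\circ\in\mathcal P$ satisfies $a^\circ\ge a^\star/2$ and $\ell_{1:T}(a^\circ)\le\ell_{1:T}(a^\star)+2n\eta T$.

*Proof.* Round each coordinate of $(1-n\eta)a^\star$ up to a multiple of $\eta$. If the sum is below one, raise the first coordinate until the sum is one. In either case the total added is at most $n\eta$. Apply (10) with $\delta=n\eta\le1/2$. ∎

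**Lemma D.2.** Fix $i$ and put $y_t=w_tg_i(p_{t,i}/a_i^\star)\mathbb 1[p_{t,i}\ge2a_i^\star]$. Then $\sum_ty_t^2\le2T$.

*Proof.* Let $\alpha=a_i^\star$. Form the book $a'$ by doubling coordinate $i$ of $a^\star$ and dividing the whole vector by $1+\alpha$. Then (10) applies with $1/(1-\delta)=1+\alpha$. If $p_{t,i}\ge2\alpha$, we have the stronger bound
$$W_i(a',p_t)\le(1+\alpha)\max\Big\{c(a^\star,p_t),\frac{p_{t,i}}{2\alpha}\Big\}=\frac{1+\alpha}2W_i(a^\star,p_t).$$
By optimality,
$$\ell_{1:T}(a^\star)\le\ell_{1:T}(a')\le(1+\alpha)\Big(\ell_{1:T}(a^\star)-\frac12\sum_ty_t\Big).$$
So $\sum_ty_t\le2\alpha T$. Each $y_t$ is at most $1/\alpha$, and the claim follows. ∎

### D.II Step 2: The floors rarely exclude $a^\circ$

On $\mathcal P$ we have $\psi_i\le1/\eta$, and $\psi_i$ vanishes unless $a_i<p_i$. Therefore (6) gives
$$\langle\mu_t,\hat\psi_{t,i}\rangle\le1/\eta,\qquad0\le X_{t,i}\le1,\qquad\mathbb E_tX_{t,i}\le\eta^2w_t^2g_i^2(p_{t,i}/\kappa_i-8)_+^2.\tag{11}$$
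Also $\mathbb E_t\hat\psi_{t,i}\le\psi_{t,i}$ everywhere, with equality on the support of $\mu_t$.

Once $\kappa_i\ge1/8$, all further $X_{t,i}$ vanish. So the floors never exceed $1/4$, and the closed book always remains available. Each floor takes at most $\log_2(1/\eta)$ values, whence
$$\sum_tX_{t,i}\le(\Lambda+1)\log_2(1/\eta).\tag{12}$$

For $\kappa_i$ to exceed $a_i^\circ$, it must be doubled from the unique value $2^j\eta$ in $(a_i^\circ/2,a_i^\circ]$. Let $I_t$ indicate that the floor has this value at the start of round $t$. In that case $\kappa_i>a_i^\star/4$. So (11) and Lemma D.2 give
$$\sum_tI_t\mathbb E_tX_{t,i}\le16\eta^2\sum_ty_t^2\le32\eta^2T.$$
Since $e^x\le1+2x$ on $[0,1]$, the process $\exp\sum_{t'\le t}I_{t'}(X_{t',i}-2\mathbb E_{t'}X_{t',i})$ is a supermartingale. Markov's inequality yields
$$\Pr\Big(\sum_tI_tX_{t,i}>\Lambda\Big)\le e^{64\eta^2T-\Lambda}=\frac1{nT}.$$
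Thus $a^\circ$ is never excluded, with probability at least $1-1/T$.

### D.III Step 3: The regret bound

Suppose that, in every round,
$$|\hat f_t|\le1/\eta,\quad\mathbb E_t\hat f_t\le f_t,\quad\langle\mu_t,f_t-\mathbb E_t\hat f_t\rangle\le\beta,\quad\mathbb E_t\langle\mu_t,\hat f_t^2\rangle\le\sigma^2.\tag{13}$$
Then $\eta\hat\ell_t\ge-1$. Let $\Psi_t$ be the normalising sum of $\mu_t$. Raising floors only removes terms from it, and $e^{-x}\le1-x+m(x)$ for $x\ge-1$. Hence
$$\log(\Psi_{t+1}/\Psi_t)\le-\eta\langle\mu_t,\hat\ell_t\rangle+\langle\mu_t,m(\eta\hat\ell_t)\rangle.$$
Put $Y=\sum_t(\langle\mu_t,\hat\ell_t\rangle-\hat\ell_t(a^\circ))$. If $a^\circ$ is never excluded, telescoping and $|\mathcal P|\le\eta^{-n}$ give
$$\eta Y\le n\log(1/\eta)+\sum_t\langle\mu_t,m(\eta\hat\ell_t)\rangle.$$
The right side is always non-negative. On the remaining event, which has probability at most $1/T$, we still have $\eta Y\le(n+2)T$ by (11) and (13).

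The function $\sqrt{m(x)}$ is increasing and concave in $|x|$ and vanishes at zero, so it is subadditive. By Cauchy–Schwarz,
$$\langle\mu_t,m(\eta\hat\ell_t)\rangle\le2\eta^2\langle\mu_t,\hat f_t^2\rangle+2n\sum_iX_{t,i}.$$
Using (12),
$$\mathbb EY\le2\eta\sigma^2T+\frac{n\log(1/\eta)+n+2+2n^2(\Lambda+1)\log_2(1/\eta)}\eta.$$

A probe has loss at most one, and all losses are non-negative. So (13) and Lemma D.1 give $\mathrm{Regret}(T)\le\mathbb EY+(\gamma+\beta+2n\eta)T$. That is,
$$\mathrm{Regret}(T)\le(\gamma+\beta+2\eta\sigma^2)T+O\Big(n^2\log(1/\eta)\Big(\eta T+\frac{\log(nT)}\eta\Big)\Big).\tag{14}$$

In both parts of the theorem, the condition on $T$ ensures that $\eta\le1/(2n)$ and that both logarithms are $O(\log T)$.

In part 1, $\tau\le5n/\sqrt T\le1$. Lemma 4.2 gives (13) with $\beta=\eta H^2$ and $\sigma^2=H^2$. Then $(\beta+2\eta\sigma^2)T\le75n^25^n\sqrt T$.

In part 2, estimator (5) satisfies (13) with $\beta=0$ and $\sigma^2=64/\gamma$. Then $(\gamma+2\eta\sigma^2)T\le17T^{2/3}$.

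Substitution in (14) proves both bounds. For smaller horizons, the closed book has regret at most $T$, which suffices. ∎

## E Proof of Theorem 5.1

Assume first that $n\ge6$. Choose an even $N\in\{n-2,n-3\}$ and apply Proposition 3.2 to the complete graph. Put $k=N/2\ge2$ and $k_0=\lfloor k/2\rfloor$. The possible types are the $k$-subsets of $[N]$. Their number is
$$K=\binom Nk\ge\max\{6,\ 2^{n-3}/n\}.$$

### E.I Step 1: Bettors whose parity affects profit

Write $*$ for outcome $N+1$. For $x\in\{0,1\}^N$, define the belief $p^x$ by
$$p_i^x=\frac{(12+x_i)s}5\quad(i\le N),\qquad p^x_*=p_*:=\underline a\,\frac{1-(12k+k_0)s/5}{1-k\underline a}.$$
Here $1.9s\le p_*\le\underline a$. For a $k$-set $S$, put $\chi_S(x)=(-1)^{x(S)+k_0-1}$.

**Lemma E.1.** At a good book $a$ of type $L$, the stakes of bettor $p^x$ depend only on $x_L$. For uniform $x$, we have $\mathbb E[\chi_L(x)u(a,p^x)]\ge s^3$.

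*Proof.* The outcomes after $N+1$ minimise $p_i^x/g_i$, so they are not backed. Hence $c\ge1-p^x(B)\ge0.97$. A vertex in $L$ has $a_i\le2.1s<p_i^x$ and is backed. Any other vertex has $ca_i\ge0.97\cdot2.9s>p_i^x$ and is not. So $B$ is $L$ or $L+*$.

Put $A=1-a(L)$ and $Q=1-p^x(L)=1-(12k+x(L))s/5$. If $B=L$, then $p_*/a_*\le Q/A$. If $B=L+*$, then $p_*/a_*>(Q-p_*)/(A-a_*)$, which is equivalent to $p_*/a_*>Q/A$. Thus $x_L$ determines $B$, and so determines the stakes.

Comparing (2) for these two backed sets gives
$$u(a,p^x)=1-\sum_{i\in L}\frac{sp_i^x}{a_i}-\frac{(1-ks)Q}A+\frac{a_*(1-ks)-sA}{A(A-a_*)}\Big(\frac{p_*A}{a_*}-Q\Big)_+.$$
This is an affine function of $x$ plus $\xi\,(x(L)-\theta)_+$, where
$$\xi=\frac s5\cdot\frac{a_*(1-ks)-sA}{A(A-a_*)},\qquad\theta=\frac5s\Big(1-\frac{p_*A}{a_*}\Big)-12k.$$
Since $A\le1-ks$, we have $\xi\ge s(a_*-s)/5\ge s^2/6$.

At the corner $a^L$, the choice of $p_*$ gives $\theta=k_0$. Moving to $a$ changes $A$ by at most $ns^4=s^3/100$ and $a_*$ by at most $s^4$. It therefore changes $p_*A/a_*$ by at most $s^3$. So $|\theta-k_0|\le5s^2\le1/(8k)$.

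The second forward difference of $j\mapsto(j-k_0)_+$ is $\mathbb 1[j=k_0-1]$. Taking $k-2$ further differences gives
$$\mathbb E[\chi_L(x)(x(L)-k_0)_+]=\frac{(-1)^{k_0-1}}{2^k}\sum_{j=0}^k(-1)^j\binom kj(j-k_0)_+=2^{-k}\binom{k-2}{k_0-1}\ge\frac1{4k}.$$
The last step holds because the binomial coefficient is central. Replacing $k_0$ by $\theta$ inside the positive part loses at most $1/(8k)$. As $k\ge2$, $\chi_L$ is orthogonal to affine functions. Hence $\mathbb E[\chi_Lu]\ge s^2/(48k)\ge s^3$. ∎

### E.II Step 2: The populations

Put $\varepsilon=\frac14\min\{\sqrt{K/T},T^{-1/3}\}$. Form $\mathcal D_0$ by adding to $\nu$ mass $\lambda$ of bettors $p^x$, with $x$ uniform. Form $\mathcal D_S$ in the same way, giving $x$ probability $2^{-N}(1+\varepsilon\chi_S(x))$. Let $U_0$ and $U_S$ be the expected profits, and let $U_0^\star=\max U_0$.

Every bettor yields non-negative profit at corners, so $U_0^\star\ge V^\star$. Under each of these populations, a book that is not good earns at most
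$$V^\star-2\lambda+\lambda\le U_0^\star-\lambda.\tag{15}$$
Maximisers of $U_0$ are therefore good. By symmetry under permutations of $[N]$, there is a maximiser of every type. Lemma E.1 now gives
$$\max U_S\ge U_0^\star+\lambda\varepsilon s^3.$$

If $L\ne S$ is another $k$-set, then $x_L$ is uniform under $\mathcal D_S$. A good book of type $L$ thus has the same feedback law and profit under $\mathcal D_S$ as under $\mathcal D_0$. Together with (15), this shows that under $\mathcal D_S$ each round costs at least $\lambda\varepsilon s^3$ unless its book is good and of type $S$.

### E.III Step 3: Information

Let $T_S$ count the rounds with a good book of type $S$, and let $T_{\rm bad}$ count the rounds with a book that is not good. If $\mathbb E_0T_{\rm bad}>T^{2/3}$, then (15) gives regret at least $\lambda T^{2/3}$ under $\mathcal D_0$, and we are done.

Otherwise choose $S$ with $\mathbb E_0T_S\le T/K$. We have $\mathrm{KL}(\mathcal D_0\|\mathcal D_S)\le-\frac\lambda2\log(1-\varepsilon^2)\le\varepsilon^2$. By the chain rule and data processing, the divergence between the laws of the whole history is at most
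$$\varepsilon^2\,\mathbb E_0(T_S+T_{\rm bad})\le\varepsilon^2(T/K+T^{2/3})\le1/8.$$
Pinsker's inequality gives $\mathbb E_ST_S\le T/6+T/4<T/2$. The regret under $\mathcal D_S$ is therefore at least
$$\frac{\lambda\varepsilon s^3T}2=\frac{s^{15}}{64}\min\{\sqrt{KT},T^{2/3}\}.$$
This proves the theorem for $n\ge6$.

### E.IV Fewer than six outcomes

It suffices to prove $\Omega(\sqrt T)$. Take $g$ uniform and a small absolute constant $\alpha>0$. Define two populations as follows. Give the $(1,7/3)$-fan and the $(1,9)$-fan masses $\alpha\omega/(g_1(1-p_1))$, with $\omega=\frac34(1\pm\varepsilon)$ and $\omega=\frac14$ respectively. Put the remaining mass, at least $1/2$, on $g$. Profit is at most
$$\alpha\big(\Phi(z_1)\pm\tfrac34\varepsilon\phi_{7/3}(z_1)\big),$$
with equality for $a\ge g$.

With the plus sign, $z_1=2$ attains $\alpha(1+\varepsilon/8)$, while $z_1\ge7/3$ earns at most $\alpha$. With the minus sign, $z_1=3$ attains $\alpha$, while $z_1<7/3$ earns at most
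$$\alpha\big((1-\varepsilon)\Phi(z_1)+\varepsilon\phi_9(z_1)/4\big)\le\alpha(1-\varepsilon/21).$$
The populations have divergence $O(\varepsilon^2)$. If $\varepsilon$ is a small constant times $T^{-1/2}$, the histories are within total variation $1/2$. The two regrets then sum to at least $\alpha\varepsilon T/42$. ∎

## F Proof of Theorem 6.1

**Part 1.** Use Theorem 4.3(1) with probing rate $\gamma$. If $T\le25^n$, use the closed book between probes. Report $\hat p=(\gamma T)^{-1}\sum_tJ_tp_t$. The vectors $J_tp_t/\gamma$ are independent, with mean $\bar p$ and expected squared norm at most $1/\gamma$. The error bound follows.

**Part 2.** For every $i$, include an $(i,4)$-fan with mass $\alpha/(g_i(1-p_i))$. Choose $\alpha$ so that these masses sum to $1/2$. Since $g_i(1-p_i)\le1/4$, we have $\alpha\le1/16$. Add a $(1,5/4)$-fan, with belief $q$, of mass $\alpha(1\pm\varepsilon)$, where $\varepsilon\le1/2$. Put the remaining mass on $g$.

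Under both populations, the book with all $z_i=2$ earns $\alpha n$. We have $\phi_4(z)\le11/20$ for $z<5/4$, and $\phi_{5/4}\le1/64$. By Lemma 3.1, a book with some $z_i<5/4$ therefore earns at most $\alpha(n-1/3)$. The expected number of rounds using such books is at most $3r/\alpha$.

At any other book, neither $q$ nor $g$ stakes anything, so the two feedback laws coincide. The populations have divergence $O(\alpha\varepsilon^2)$, and hence the histories have divergence $O(r\varepsilon^2)$. Take $\varepsilon$ to be a small constant times $r^{-1/2}$, so that the histories are within total variation $1/2$.

The two mean beliefs are at distance $2\alpha\varepsilon\|q-g\|_2$. Under one of the populations, the estimate therefore errs by at least half this distance with probability at least $1/4$. Its mean squared error is at least $\alpha^2\varepsilon^2\|q-g\|_2^2/4=C_g/r$. ∎
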